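# The Limits of Virtual Dummies: Projection Lower Bounds for Nonlinear Variable Selectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Virtual dummies let the T-Rex selector use $L$ synthetic null variables of length $n$ while generating only a few projections of each. The construction covers selectors that score candidates through inner products. We determine how far it extends to nonlinear scores. We treat Gaussian dummies with $n\le L\le n^{O(1)}$ and *regular* scores, which are close to the norm of a fixed number of statistics with small Hessians. Suppose there is one such statistic, and a fraction $\rho^2$ of its variance is linear in the dummy. Then finding the best dummy with constant probability takes $(L+nL^{1-\rho^2})\,n^{o(1)}$ linear measurements. The lower bound allows arbitrary adaptive linear measurements of the dummy matrix, and it holds even if the returned dummy need only have approximately the right law. A shortlist attains it. For delocalized responses, rank screening has $\rho^2\to3/\pi$, and polynomial screening of any fixed degree at least two needs $nL^{1-o(1)}$ measurements to succeed with probability tending to one. In contrast, under conditions on the current fit, a step of exact logistic likelihood-ratio selection needs only $L^{1+o(1)}$. The main tool is a dimension-free inequality for resampling adaptively revealed Gaussian projections.

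## 1 Introduction

In 1943, Dorfman proposed pooling blood samples, so that a few infected recruits could be found without testing each one. Two years later, Wilcoxon (1945) replaced observations by their ranks, in a test whose efficiency on Gaussian data turned out to be $3/\pi$ (Hodges and Lehmann, 1956). Both ideas bear on a current problem in variable selection: finding the strongest of millions of synthetic predictors without generating them all. We will see that pooling saves almost nothing here, and that for rank scores $3/\pi$ appears in the exponent of the cost.

The T-Rex selector (Machkour et al., 2025) calibrates the false discovery rate (FDR) by letting the columns of a design $X\in\mathbb R^{n\times p}$ compete with $L$ random *dummies* $D=(d_1,\dots,d_L)$ in explaining a response $y$. Storing $D$ takes $nL$ numbers. Koka et al. (2026) showed that many forward selectors need much less. Their virtual-dummy forward selection (VD–FS) reveals one projection per dummy and step. It *realizes* a dummy, meaning that it generates all its coordinates, only when that dummy is selected. A path with $k$ steps and $T$ selected dummies then uses about $kL+nT$ numbers and has exactly the law of the explicitly augmented path.

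This requires the selection rule to be computable from the revealed projections. Koka et al. (2026, Appendix A) therefore place nonlinear screening and exact likelihood-ratio selection outside their framework. That classification does not say what these selectors cost. Identifying the best dummy might be much easier than evaluating every score, especially with directions adapted to each dummy or with measurements that pool several dummies.

We determine this cost for a broad class of scores. The linear part of a score is available from a few projections. Its nonlinear part is essentially unaffected by any $n/\mathrm{polylog}\,n$ adaptively chosen projections, so it can be optimized only by examining candidates almost in full.

### 1.1 Contributions

The selection results assume $n\le L\le n^{O(1)}$ and regular scores (Assumption 1).

1. **Resampling inequality.** Let a function of a Gaussian vector have no linear component and a Hessian bounded by $\kappa$. Resampling $q$ adaptively chosen projections changes it by $O(\kappa\sqrt q)$, in every dimension (Lemma 1).
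2. **Matching bounds.** We determine, up to polylogarithmic factors, how many dummies must be measured heavily to find the best one with a given probability (Theorem 1). For Gaussian dummies this covers all adaptive linear measurements. For spherical dummies it covers measurements of one dummy at a time.
3. **Consequences for selectors.** Under delocalization conditions, logistic likelihood-ratio selection has polylogarithmic overhead, rank screening needs $L^{1-3/\pi+o(1)}$ realizations, and polynomial screening admits no polynomial saving if the error probability is to vanish (Corollary 2). For Gaussian dummies we also treat paths of polylogarithmic length (Theorem 2), and we show that too few realizations distort the dummy calibration by a polynomial factor (Corollary 3).

### 1.2 Related Work

The closest work is Koka et al. (2026). Mehler et al. (2026) extend it to generalized linear and Cox models by ranking candidates through inner products with score vectors. Koka and Muma (2026) adapt the projection law to dependent predictors. Earlier, Lu (2021) generated invariant random matrices lazily from their products with vectors. These are constructions, and we know of no lower bound for nonlinear selectors in this setting.

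Lower bounds for adaptive linear measurements are known for planted sparse vectors (Arias-Castro et al., 2013; Price and Woodruff, 2013) and planted low-rank matrices (Simchowitz et al., 2018; Kacham and Woodruff, 2023). The term $L$ in our bound is of that familiar kind. The new term $nL^{1-\rho^2}$ concerns a nonlinear functional of the noise itself.

Lemma 1 is an adaptive relative of the second-order Poincaré inequality of Chatterjee (2009), in which a small Hessian implies approximate normality. Our proof applies the Maurey–Pisier rotation (Pisier, 1986) to a decoupled tangent sequence (de la Peña and Giné, 1999). Lemma 2 uses the martingale embedding of Eldan et al. (2020).

Shortlisting by a correlated proxy is classical (David et al., 1977; Yeo and David, 1984), and genetic association software already reserves expensive tests for promising variants (Mbatchou et al., 2021). Our contribution is its near-optimality among adaptive linear schemes. Polynomial screening is a fixed-degree case of the methods of Hall and Miller (2009) and Fan et al. (2011).

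### Notation

Let $H=\{x\in\mathbb R^n:\mathbf 1^\top x=0\}$, with orthogonal projector $I_H$ and dimension $m=n-1$. We write $\bar x=\sqrt m\,x/\|x\|$, and $g$ denotes a standard Gaussian vector in $H$. Fix an integer $r\ge1$ and a constant $A\ge1$, assume $n\le L\le n^A$, and put
$$\lambda=\log n,\qquad t=\sqrt{2\log L},\qquad q_n=n\lambda^{-2A-8}.$$
Constants $c$ depend only on $r$ and $A$. Limits are taken as $n\to\infty$, and "w.h.p." means with probability $1-o(1)$. For a random vector $V$, $\|V\|_{L^\nu}=(\mathbb E\|V\|^\nu)^{1/\nu}$. The standard normal distribution function is $\Phi$.

## 2 Preliminaries

The data $(X,y)$ are fixed. The dummies are independent copies of $g$, called law **(G)**, or of $\bar g$, called law **(S)**. Up to scale, these are the two base laws of Koka et al. (2026). Given a score $S:H\to\mathbb R$, the *winner* is
$$\ell^\star=\arg\max_{\ell\le L}S(d_\ell).$$
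Ties are always broken by the smallest index.

### 2.1 Linear Schemes

A *linear scheme with budget $Q$* chooses matrices $W_1,\dots,W_Q\in H^L$ one after another, observes $\operatorname{tr}(W_k^\top D)$, and returns an index $\hat\ell$. Each choice may depend measurably on the data, the earlier answers and an independent random seed. Computation is free. The scheme is *columnwise* if each $W_k$ has at most one nonzero column.

Let $P$ be the orthogonal projector onto the span of the $W_k$, and let $\Pi_\ell$ project onto column $\ell$. The *exposure* of dummy $\ell$ is $\operatorname{tr}(\Pi_\ell P)$. For a columnwise scheme, it is the number of independent directions in which $d_\ell$ was measured.

A scheme has *width* $R$ if at most $R$ dummies ever have exposure above $q_n$. Exposures sum to at most $Q$, so
$$\text{a scheme with budget }Q\text{ has width }Q/q_n.\tag{1}$$
VD–FS with at most $q_n$ directions and $T$ realizations is a columnwise scheme of width $T$. Products of $D$ or $D^\top$ with vectors are also collections of linear measurements.

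We judge a scheme by its success probability and by its *overlap*
$$\omega=1-d_{\rm TV}\big(\mathrm{Law}(d_{\hat\ell}),\mathrm{Law}(d_{\ell^\star})\big)\ \ge\ \mathbb P(\hat\ell=\ell^\star).$$
The distributional equivalence of Koka et al. (2026, Theorem 1) includes the realized dummies, so it corresponds to $\omega=1$.

### 2.2 Regular Scores

**Assumption 1 (Regularity).** The score satisfies $S(ax)=S(x)$ for $a>0$, and there is a $C^2$ map $F:H\to\mathbb R^r$ with the following properties.

- **(N) Normalization:** $\mathbb EF(g)=0$ and $\operatorname{Cov}F(g)=I_r$.
- **(Sm) Smoothness:** $\|\nabla F_j(x)\|\le\lambda^A$ and $\|\nabla^2F_j(x)\|_{\rm op}\le\lambda^A/\sqrt n$ for all $x$ and $j$.
- **(Ap) Approximation:** with probability at least $1-1/(nL)$,
$$\big|S(g)-\|F(g)\|\big|\le1/\lambda,\qquad\|F(g)-F(\bar g)\|\le1/\lambda.$$

Both $S$ and $F$ depend on $n$. The score need not be continuous, and $F$ need not be a sum over observations. Define
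$$J=\mathbb E\nabla F(g),\qquad N(x)=F(x)-Jx,\qquad C=JJ^\top.$$
Gaussian integration by parts gives $\mathbb E[F(g)g^\top]=J$. Hence the linear part $Jg$ and the nonlinear part $N(g)$ are uncorrelated, with covariances $C$ and $I_r-C$. Also $\mathbb E\nabla N(g)=0$. For $r=1$ we write $C=\rho^2$ with $\rho\in[0,1]$. Let $P_J$ be the projector onto the row space of $J$.

## 3 Resampling of Revealed Projections

A scheme could use its earlier answers to estimate the gradient of $N$, measure in that direction, and repeat. The following lemma limits what any such strategy can gain.

**Lemma 1 (Resampling inequality).** *Let $G,Z$ be independent standard Gaussian vectors in a Euclidean space, and let $\Pi$ be a fixed orthogonal projector. Let $e_1,\dots,e_Q$ be pairwise orthogonal vectors of length one or zero, where $e_k$ is a measurable function of the answers $\langle G,e_j\rangle$, $j<k$. Suppose that always $\sum_k\|\Pi e_k\|^2\le q$. Put*
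$$P=\sum_ke_ke_k^\top,\qquad G'=(I-P)G+PZ.$$
*Then $G'$ is standard Gaussian and independent of the answers. For every $\nu\ge2$,*
$$\|\Pi G-\Pi G'\|_{L^\nu}\le2\nu\sqrt q.$$
*If $h$ is $C^2$ on the range of $\Pi$, with $\mathbb E\nabla h(\Pi G)=0$ and $\|\nabla^2h\|_{\rm op}\le\kappa$ everywhere, then*
$$\|h(\Pi G)-h(\Pi G')\|_{L^\nu}\le7\nu^2\kappa\sqrt q.$$

*Proof.* See Appendix B. ∎

The order $\kappa\sqrt q$ is optimal. For $h(x)=\kappa\|x\|^2/2$ and $q$ fixed coordinates, the difference has $L^2$ norm exactly $\kappa\sqrt q$.

We apply the lemma with $G=D$, $\Pi=\Pi_\ell$ and $h=N_j$. When a scheme decides to return a dummy, or to raise its exposure above $q_n$, that decision is then essentially independent of the dummy's nonlinear part, provided the exposure so far is at most $q_n$. A scheme of width $R$ therefore has only $R+1$ chances to find a large value of $N$.

## 4 Asymptotic Analysis of a Selection Step

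The matching upper bound uses only the two operations of VD–FS, projection and realization.

> **Algorithm 1 (Shortlist of size $R$).**
> 1. Reveal the projections of all dummies on an orthonormal basis of the row space of $J$.
> 2. Realize the $R$ dummies with the largest $\|P_Jd_\ell\|$.
> 3. Evaluate $S$ on these dummies and return the best.

For large $n$ this scheme has width $R$ and budget $rL+nR$. Let $U$ be uniform on the unit sphere of $\mathbb R^r$, let $\zeta\sim\mathcal N(0,I_r)$ be independent of $U$, and define
$$Y=\tfrac12\big\|t\,(I_r-C)^{1/2}U+C^{1/2}\zeta\big\|^2.\tag{2}$$
Roughly, the winner's nonlinear part has tail probability $e^{-Y}$, and its linear part has rank $e^Y$ among the dummies. The first fact gives the lower bound and the second gives the upper bound.

**Theorem 1 (Cost of finding the winner).** *Let $S$ be regular and $n\le L\le n^A$. Consider arbitrary linear schemes under (G), or columnwise schemes under (S).*

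1. *Every scheme of width $R$ satisfies*
$$\omega\le\mathbb P\big(Y\le\log(1+R)+4r\log\lambda\big)+o(1).$$
2. *Every scheme with budget $Q\le L\lambda^{-2A-8-2r}$ satisfies $\omega=o(1)$.*
3. *For every integer $1\le R\le L$, Algorithm 1 satisfies*
$$\mathbb P(\hat\ell=\ell^\star)\ge\mathbb P\big(Y\le\log R-4r\log\lambda\big)-o(1).$$

*The $o(1)$ terms depend only on $n$, $r$ and $A$.*

*Proof.* See Appendix B. ∎

Part 1 places no limit on the budget. It applies even if every dummy is projected on $q_n$ directions chosen specifically for it.

**Corollary 1 (One statistic).** *In the setting of Theorem 1, let $r=1$.*

1. *The least budget that achieves a fixed success probability in $(0,1)$, or a fixed overlap in $(0,1)$, is*
$$\big(L+nL^{1-\rho^2}\big)\,n^{o(1)}.$$
2. *Suppose $\rho$ stays bounded away from $0$ and $1$, and fix $z\in\mathbb R$. At width*
$$R=\Big\lceil L^{1-\rho^2}\exp\Big(z\rho\sqrt{2(1-\rho^2)\log L}\Big)\Big\rceil,$$
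*the optimal success probability and the optimal overlap both tend to $\Phi(z)$.*

*Proof.* See Appendix B. ∎

If $\rho$ stays bounded away from $1$, Theorem 1 also shows that VD–FS with at most $q_n$ directions and $n^{o(1)}$ realizations has vanishing overlap. Its distributional equivalence cannot be extended to such a score by any choice of basis.

## 5 Variable Selection and FDR Calibration with Nonlinear Scores

### 5.1 Four Selectors

Fix a constant $A_0$. Let $w\in H$ be a unit vector with $\|w\|_\infty\le\lambda^{A_0}/\sqrt n$, representing a normalized response or residual. Write $\operatorname{corr}$ for sample correlation, set to zero for constant vectors.

- **Rank screening.** Here $S(x)=\sqrt n\,|\operatorname{corr}(\operatorname{rank}(x),w)|$. This includes the Spearman and Wilcoxon statistics.
- **Quantized screening.** Here $S(x)=\sqrt n\,|\operatorname{corr}(\psi(\bar x),w)|$. The fixed step function $\psi$ acts coordinatewise and has finitely many jumps. It satisfies $\mathbb E\psi(Z)=0$ and $\mathbb E\psi(Z)^2=1$ for $Z\sim\mathcal N(0,1)$.
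- **Polynomial screening of degree $r$.** Here $S(x)^2/n$ is the coefficient of determination when $w$ is regressed on $1,x,\dots,x^r$.
- **Logistic likelihood-ratio selection.** Let $y\in\{0,1\}^n$, and let $\mathcal X$ be the span of the intercept and the active columns. Assume that the maximum likelihood linear predictor $\hat\theta\in\mathcal X$ exists and that
$$\|\hat\theta\|_\infty\le A_0\sqrt\lambda,\qquad\|v\|_\infty\le\lambda^{A_0}\|v\|/\sqrt n\quad\text{for all }v\in\mathcal X.$$
Let $\hat\mu$ be the fitted probabilities, $s=y-\hat\mu$, and $\Omega=\operatorname{diag}(\hat\mu_i(1-\hat\mu_i))$. Candidates are ranked by the drop in deviance $\Lambda(x)$ after a complete refit, or equivalently by $S(x)=\sqrt{\Lambda(x)\operatorname{tr}\Omega}/\|s\|$.

**Proposition 1.** *These four scores are regular for a sufficiently large constant $A$ and all large $n$. Their matrices $C$ are as follows, up to $O(\lambda^{-2})$.*

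| Selector | Dimension of $F$ | $C$ | Shortlist direction |
|---|---|---|---|
| Logistic likelihood ratio | $1$ | $1$ | $s$ |
| Rank | $1$ | $3/\pi$ | $w$ |
| Quantized | $1$ | $(\mathbb E[Z\psi(Z)])^2$, which is $2/\pi$ for signs | $w$ |
| Polynomial | $r$ | $\operatorname{diag}(1,0,\dots,0)$ | $w$ |

*Proof.* See Appendix A. ∎

**Corollary 2.** *Under the conditions above and those of Theorem 1:*

1. *For logistic likelihood-ratio selection, one projection per dummy and $\lceil\log^5n\rceil$ realizations find the winner w.h.p.*
2. *For rank screening, the least width that achieves a fixed success probability in $(0,1)$ is $L^{1-3/\pi+o(1)}$.*
3. *For polynomial screening of degree $r\ge2$ and fixed $\gamma\in(0,1)$, the optimal success probability and overlap at width $L^\gamma$ tend to*
$$\mathbb P\Big(\operatorname{Beta}\big(\tfrac{r-1}2,\tfrac12\big)\le\gamma\Big).$$
*For $r=2$ this equals $\frac2\pi\arcsin\sqrt\gamma$. Overlap tending to one requires budget $nL^{1-o(1)}$.*

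*Proof.* See Appendix B. ∎

Adding one quadratic term to a marginal regression thus raises the cost from $L^{1+o(1)}$ to essentially the size of the dummy matrix.

### 5.2 Forward-Selection Paths

Consider a selector that at step $k$ adds the inactive column maximizing a score $S_k$. We assume that $S_k$, and its map $F$ when it is regular, are measurable functions of $(X,y)$ and the columns selected earlier. The *shortlist version* runs Algorithm 1 on the inactive dummies at each step, taking all of them if fewer than $R$ remain. It then compares the returned dummy with the inactive real columns.

**Theorem 2 (Paths).** *Assume (G), $n\le L\le n^A$ and $K\le\min(p,\lambda^A)$. Fix $\rho_0\in[0,1]$ and $\varepsilon\in(0,1)$.*

1. *With $R=\lceil L^{1-\rho_0^2+\varepsilon}\rceil$, the shortlist version uses at most $K(rL+nR)$ measurements in $K$ steps. W.h.p. it agrees with the augmented selector on these steps for as long as the scores on the augmented path are regular with $C\succeq\rho_0^2I_r$.*
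2. *Suppose the first $K$ scores of the run without dummies are regular with $C\preceq\rho_0^2I_r$. Let $O$ be the first dummy vector chosen by the augmented selector within $K$ steps, with $O=\varnothing$ if there is none. Suppose a scheme with budget*
$$Q\le\big(L+nL^{1-\rho_0^2}\big)L^{-\varepsilon}$$
*returns one of the dummies or $\varnothing$. Then the law of its output is at total variation distance at least $\mathbb P(O\ne\varnothing)-o(1)$ from the law of $O$.*

*Proof.* See Appendix B. ∎

### 5.3 Terminating Random Experiments

Suppose T-Rex uses a fixed number of experiments, each of which w.h.p. ends within $K$ steps and meets the condition of Theorem 2(1). Its shortlist and augmented versions then return the same set w.h.p., so their FDRs differ by $o(1)$.

A shortlist that is too small has a statistical cost. The calibration relies on about $p_0/(L+1)$ of $p_0$ null predictors preceding the first dummy. No narrow scheme can supply a dummy that strong.

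**Corollary 3 (Loss of calibration).** *Assume (G) and $n\le L\le n^A$. Let $S$ be regular with $r=1$ and $\rho\to\rho_0<1$. Fix $0\le\gamma<1-\rho_0^2$ and put*
$$\tau=\rho_0\sqrt{1-\gamma}+\sqrt{(1-\rho_0^2)\gamma}<1.$$
*Every scheme of width $L^{\gamma+o(1)}$ satisfies $S(d_{\hat\ell})\le(\tau+o_{\mathbb P}(1))\,t$.*

*Suppose also that $X$ contains $p_0=L^{1+o(1)}$ null columns drawn independently from (G), and that $S$ does not depend on them. Then w.h.p. at least $L^{1-\tau^2-o(1)}$ of them outrank $d_{\hat\ell}$. On average at most $p_0/(L+1)=L^{o(1)}$ outrank $d_{\ell^\star}$.*

*Proof.* See Appendix B. ∎

## 6 Conclusion

For regular scores and polynomially many dummies, the linear share of a score's variance determines what virtual dummies can save. A shortlist achieves this saving, and adaptive directions or pooled measurements improve its width by at most polylogarithmic factors.

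The lower bounds concern procedures that access the dummies linearly and return one of them. They do not cover procedures that construct a winner by other means, or that imitate only the law of the selected real variables. The results are asymptotic, the logarithmic factors are not optimized, and the shortlist is correct with high probability rather than surely. Scores built from a growing number of basis functions remain open.

## Appendix A: Regularity of the Four Selectors

This appendix proves Proposition 1. Every bound on a random quantity here holds outside an event whose probability decays faster than any power of $n$. Write $g=I_Hz$ with $z\sim\mathcal N(0,I_n)$. Gaussian tail bounds give
$$\|g\|_\infty\le\lambda,\qquad\|g-\bar g\|\le\lambda,\qquad\|g-z\|_\infty+\|\bar g-z\|_\infty\le\lambda^3/\sqrt n.$$

**A permutation bound.** If $v\in\mathbb R^n$ has exchangeable coordinates, then
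$$\mathbb P\big(|\langle w,v\rangle|>4\lambda\|w\|_\infty\|v\|\big)\le2e^{-\lambda^2/2}.\tag{3}$$
Indeed, condition on the entries of $v$ up to order and sort them so that $|v_1|\ge|v_2|\ge\cdots$. The inner product has the law of $\sum_iv_iw_{\sigma(i)}$ for a uniform permutation $\sigma$, and this sum has mean zero. Reveal $\sigma(1),\sigma(2),\dots$ in turn. Swapping $\sigma(i)$ with a later value changes the sum by at most $4|v_i|\|w\|_\infty$, which therefore bounds the $i$th Doob martingale increment. Azuma's inequality gives (3).

**A sufficient condition.** We may assume $A_0\ge0$. Put $\delta=\lambda^{-A_0-3}$. Suppose that $S(x)=\|B(x)^\top w\|$ is scale invariant, where $B(x)\in\mathbb R^{n\times r}$ satisfies $\|B(x)\|_F\le\sqrt{rn}$ and permuting $x$ permutes the rows of $B(x)$. Let $\varphi:\mathbb R\to\mathbb R^r$ satisfy $\mathbb E\varphi(Z)=0$ and $\operatorname{Cov}\varphi(Z)=I_r$. Suppose there is a $C^2$ function $\tilde\varphi$, bounded together with its first two derivatives by $\lambda^{O(1)}$, such that
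$$\|\varphi(Z)-\tilde\varphi(Z)\|_{L^2}=O(\delta),\qquad\|B(g)-\tilde\varphi(g)\|_F=O(\delta\sqrt n).\tag{4}$$
Here $\tilde\varphi(g)$ is the matrix with rows $\tilde\varphi(g_i)^\top$. We claim that $S$ is regular with $C=bb^\top+O(\delta)$, where $b=\mathbb E[Z\varphi(Z)]$.

Let $\tilde F(x)=\sum_iw_i\tilde\varphi(x_i)$. Since $\sum_iw_i=0$ and $\sum_{i\ne j}w_iw_j=-1$, exchangeability gives $\mathbb E\tilde F(g)=0$ and
$$\Sigma:=\operatorname{Cov}\tilde F(g)=\mathbb E[\tilde\varphi(g_1)\tilde\varphi(g_1)^\top]-\mathbb E[\tilde\varphi(g_1)\tilde\varphi(g_2)^\top].$$
Replacing $g_i$ by $z_i$ changes these expectations by $\lambda^{O(1)}/\sqrt n$. Thus $\Sigma=I_r+O(\delta)$, and $F=\Sigma^{-1/2}\tilde F$ satisfies (N). It satisfies (Sm) because the Hessians of $\tilde F$ on $\mathbb R^n$ are diagonal, with entries $w_i\tilde\varphi_j''(x_i)$. Moreover,
$$J=\Sigma^{-1/2}\,\mathbb E[\tilde\varphi'(g_1)]\,w^\top=(b+O(\delta))\,w^\top,$$
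because $\mathbb E\tilde\varphi'(Z)=\mathbb E[Z\tilde\varphi(Z)]$.

Apply (3) to the columns of $B(g)$, of $B(g)-\tilde\varphi(g)$, and of $\tilde\varphi(g)-\tilde\varphi(\bar g)$. This gives, in order,
$$S(g)=O(\lambda^{A_0+1}),\qquad\big|S(g)-\|\tilde F(g)\|\big|=O(\lambda^{-2}),\qquad\|\tilde F(g)-\tilde F(\bar g)\|\le\lambda^{O(1)}/\sqrt n.$$
The first two bounds imply $\|F(g)-\tilde F(g)\|=O(\lambda^{-2})$. Condition (Ap) and the claim follow.

**Rank screening.** Let $B(x)$ be the centered rank vector scaled to norm $\sqrt n$, and take $\varphi=\tilde\varphi=\sqrt{12}(\Phi-\frac12)$. The vectors $g$ and $z$ have the same ranks. The Dvoretzky–Kiefer–Wolfowitz inequality therefore gives $\|B(g)-\varphi(g)\|_\infty\le\lambda^{O(1)}/\sqrt n$, which implies (4). Finally, $b=\sqrt{12}\,\mathbb E\Phi'(Z)=\sqrt{3/\pi}$.

**Quantized screening.** Let $B(x)$ be $\psi(\bar x)$, centered and scaled to norm $\sqrt n$. Take $\varphi=\psi$, and let $\tilde\varphi$ be its mollification at scale $\delta^2$. Then $\psi(\bar g_i)=\tilde\varphi(g_i)=\psi(z_i)$ unless $z_i$ lies within $2\delta^2$ of a jump. By Hoeffding's inequality there are $O(n\delta^2)$ such indices, and the sample mean and variance of $\psi(\bar g)$ are $0$ and $1$ up to $O(\delta^2)$. This gives (4).

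**Polynomial screening.** Let $\varphi$ consist of the orthonormal Hermite polynomials of degrees $1,\dots,r$, so that $b=(1,0,\dots,0)^\top$. Obtain $\tilde\varphi$ by a smooth cutoff equal to one on $[-\lambda,\lambda]$ and zero outside $[-2\lambda,2\lambda]$. With $B_0=I_H\varphi(x)$, put $B=B_0(B_0^\top B_0/n)^{-1/2}$, using a pseudoinverse if necessary. We have $\varphi(g)=\tilde\varphi(g)$. Apply Hoeffding's inequality to $\tilde\varphi(z_i)$ and then replace $z_i$ by $g_i$. The empirical mean and second-moment matrix of the $\tilde\varphi(g_i)$ are then within $\lambda^{O(1)}/\sqrt n$ of $0$ and $I_r$. This gives (4).

**Logistic likelihood-ratio selection.** The likelihood equations give $s\perp\mathcal X$, so $s\in H$. Take $F(x)=\langle s,x\rangle/\|s\|$. Conditions (N) and (Sm) hold, and $C=1$. Also $|F(g)|\le\lambda$ and $F(\bar g)=F(g)(1+O(\lambda/\sqrt n))$. It remains to compare $S$ with $|F|$.

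The hypotheses imply $\dim\mathcal X\le\lambda^{2A_0}$ and $n^{-o(1)}\le\Omega_{ii}\le1/4$. Gaussian concentration gives
$$\|P_{\mathcal X}g\|+\|P_{\mathcal X}\Omega g\|\le n^{o(1)},\qquad g^\top\Omega g=\operatorname{tr}\Omega+O(\lambda^2\sqrt n).$$
The vector $g-P_{\mathcal X}g$ thus has norm $(1+o(1))\sqrt n$ and entries at most $n^{o(1)}$. Consequently, every $v\in\mathcal X+\mathbb Rg$ satisfies
$$\|v\|_\infty\le n^{-1/2+o(1)}\|v\|,\qquad|\langle s,v\rangle|\le2\lambda\|v\|.$$
The logarithm of the logistic variance, as a function of the linear predictor, is 1-Lipschitz. So on the ball $\|v\|\le n^{1/4}$, the log-likelihood gain at $\hat\theta+v$ lies between the two quadratics
$$\langle s,v\rangle-\tfrac12(1\pm n^{-1/5})\,v^\top\Omega v.$$
All three functions are concave, vanish at zero and are negative on the boundary of the ball. Their maxima are therefore attained inside it. Maximizing the quadratics gives
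$$\Lambda(g)=\frac{(1+O(n^{-1/5}))\,\langle s,g\rangle^2}{\min_{u\in\mathcal X}(g-u)^\top\Omega(g-u)}.$$
The denominator differs from $g^\top\Omega g$ by at most $\|P_{\mathcal X}\Omega g\|^2/\min_i\Omega_{ii}\le n^{o(1)}$. Hence $S(g)=|F(g)|(1+O(n^{-1/5}))$, which proves (Ap). ∎

## Appendix B: Proofs

We first prove Lemma 1. Lemmas 2 and 3 then describe the winner, and Lemma 4 limits what a scheme can return. The theorems follow by comparing the two.

Two published inequalities are used, each for $\nu\ge2$.

- **Gaussian concentration** (Pisier, 1986). A centered $b$-Lipschitz function of a standard Gaussian vector has $L^\nu$ norm at most $2b\sqrt\nu$.
- **Burkholder's inequality** (Burkholder, 1988). A Hilbert-space-valued martingale $\mathcal M$ started at zero, with quadratic variation $[\mathcal M]$, satisfies $\|\mathcal M\|_{L^\nu}\le(\nu-1)\|[\mathcal M]^{1/2}\|_{L^\nu}$.

Suppose the vectors $v_k$ are predictable and each $\beta_k$ is standard normal and independent of the past. Viewing the $\beta_k$ as Brownian increments, Burkholder's inequality gives
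$$\Big\|\sum_k\beta_kv_k\Big\|_{L^\nu}\le\nu\,\Big\|\Big(\sum_k\|v_k\|^2\Big)^{1/2}\Big\|_{L^\nu}.\tag{5}$$

### Proof of Lemma 1

*Step 1: predictable frames preserve the Gaussian law.* Suppose $(e_k)$ is predictable for a filtration $(\mathcal G_k)$. Let $\beta_k$ be $\mathcal G_k$-measurable, standard normal and independent of $\mathcal G_{k-1}$. Let $Z_0$ be standard Gaussian and independent of $\mathcal G_Q$. For $\Xi=\sum_k\beta_ke_k+(I-P)Z_0$ and any fixed $v$,
$$\mathbb E\big[e^{i\langle v,\Xi\rangle}\mid\mathcal G_Q\big]=e^{-\|v\|^2/2}\prod_k\exp\Big(i\beta_k\langle v,e_k\rangle+\tfrac12\langle v,e_k\rangle^2\Big).$$
The partial products form a bounded martingale started at one. Hence $\Xi$ is standard Gaussian and independent of $\mathcal G_0$.

*Step 2: a rotation.* Take independent standard Gaussian vectors $\alpha,\alpha'\in\mathbb R^Q$ and $Z_0$. Generate the frame by giving the answer $\alpha_j$ when $e_j\ne0$, and the answer zero otherwise. For $\theta\in[0,\pi/2]$ put
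$$\beta=\alpha\cos\theta+\alpha'\sin\theta,\qquad\dot\beta=-\alpha\sin\theta+\alpha'\cos\theta,\qquad G_\theta=\sum_k\beta_ke_k+(I-P)Z_0.$$
By Step 1, $G_0$ is standard Gaussian, and measuring it reproduces the same frame. Thus $(G_0,G_{\pi/2})$ has the law of $(G,G')$, and we identify the two pairs. Given $\alpha$, the vector $G'$ is standard Gaussian. This proves the independence claim.

Now fix $\theta$. The vectors $\beta$ and $\dot\beta$ are independent and standard Gaussian, and $\alpha_j=\beta_j\cos\theta-\dot\beta_j\sin\theta$. Step 1 with $\mathcal G_k=\sigma(\dot\beta,\beta_1,\dots,\beta_k)$ shows that $G_\theta$ is independent of $\dot\beta$.

We have $\beta_j=\langle G_\theta,e_j\rangle$ whenever $e_j\ne0$. By induction, $e_k$ is therefore a function of $(G_\theta,\dot\beta_1,\dots,\dot\beta_{k-1})$. It follows that (5) applies to $\sum_k\dot\beta_kv_k$ whenever $v_k$ is a function of $(G_\theta,e_k)$. Note also that $\frac d{d\theta}G_\theta=\sum_k\dot\beta_ke_k$.

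*Step 3: Lipschitz vector fields.* Let $V$ be a vector-valued $C^1$ map with $\|\nabla V\|_{\rm op}\le b$. Then
$$\frac d{d\theta}V(\Pi G_\theta)=\sum_k\dot\beta_k\,\nabla V(\Pi G_\theta)\,\Pi e_k.$$
By (5), this has $L^\nu$ norm at most $\nu b\sqrt q$. Integrating from $\theta$ to $\pi/2$ gives
$$\|V(\Pi G_\theta)-V(\Pi G')\|_{L^\nu}\le2\nu b\sqrt q.\tag{6}$$
Taking $V$ to be the identity proves the first inequality.

*Step 4: the function $h$.* Let $V=\nabla h$, which takes values in the range of $\Pi$. Given $\alpha$, the variable $\langle V(\Pi G'),e_k\rangle$ is a centered $\kappa\|\Pi e_k\|$-Lipschitz function of $G'$. This is where $\mathbb E\nabla h=0$ is used. Gaussian concentration and Minkowski's inequality in $L^{\nu/2}$, both applied conditionally on $\alpha$, yield
$$\|PV(\Pi G')\|_{L^\nu}\le2\sqrt\nu\,\kappa\sqrt q.$$
Together with (6), this gives $\|PV(\Pi G_\theta)\|_{L^\nu}\le4\nu\kappa\sqrt q$. Applying (5) once more,
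$$\Big\|\frac d{d\theta}h(\Pi G_\theta)\Big\|_{L^\nu}=\Big\|\sum_k\dot\beta_k\langle V(\Pi G_\theta),e_k\rangle\Big\|_{L^\nu}\le\nu\|PV(\Pi G_\theta)\|_{L^\nu}\le4\nu^2\kappa\sqrt q.$$
Integration over $[0,\pi/2]$ completes the proof. ∎

### The winner and the returned dummy

In Lemmas 2–4 the score is regular and the law is (G). Put
$$M=(I_r-C+\lambda^{-1}I_r)^{-1/2},$$
so that $\|M\|_{\rm op}\le\sqrt\lambda$ and $\|M(I_r-C)^{1/2}\|_{\rm op}\le1$. The chi-square bound $\mathbb P(\chi_r^2\ge2u)\le c(1+u)^{r/2}e^{-u}$ implies
$$\mathbb P\big(\chi_r\ge\sqrt{2u}-2\lambda^{-1/2}\big)\le c\lambda^{r/2}e^{-u}\qquad(0\le u\le3\log L).\tag{7}$$

**Lemma 2.** *The vector $g$ can be coupled with mutually independent $\xi,\eta\sim\mathcal N(0,I_r)$ so that, with probability $1-O(1/(nL))$,*
$$\|Jg-C^{1/2}\xi\|+\|N(g)-(I_r-C)^{1/2}\eta\|\le1/\lambda.$$

*Proof.* Let $V(x)=(Jx,N(x))\in\mathbb R^{2r}$, and write $g=B_1$ for a Brownian motion $B$ in $H$. Itô's formula gives
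$$V(g)=\int_0^1a_u(B_u)\,dB_u,\qquad a_u(x)=\mathbb E\nabla V(x+\sqrt{1-u}\,g).$$
The rows of $a_u$ have norm at most $2\lambda^A$ and are $\lambda^A/\sqrt n$-Lipschitz. The entries of $\Gamma_u=a_u(B_u)a_u(B_u)^\top$ are therefore $4\lambda^{2A}/\sqrt n$-Lipschitz functions of $B_u$. For fixed $\nu$, it follows that $\|\Gamma_u-\mathbb E\Gamma_u\|_{L^\nu}=O(\lambda^{2A}/\sqrt n)$, uniformly in $u$.

Choose a measurable polar decomposition $a_u(B_u)=\Gamma_u^{1/2}O_u$ with $O_uO_u^\top=I_{2r}$. By Lévy's characterization, $B'=\int O_u\,dB_u$ is a Brownian motion. Thus
$$V^\circ=\int_0^1(\mathbb E\Gamma_u)^{1/2}\,dB'_u$$
is Gaussian with covariance $\operatorname{Cov}V(g)=\operatorname{diag}(C,I_r-C)$.

Positive semidefinite matrices satisfy $\|\Gamma^{1/2}-\tilde\Gamma^{1/2}\|_{\rm op}^2\le\|\Gamma-\tilde\Gamma\|_{\rm op}$. Burkholder's inequality therefore gives $\|V(g)-V^\circ\|_{L^\nu}=O(\lambda^An^{-1/4})$. Apply Markov's inequality with $\nu=8(A+1)$. Finally, write $V^\circ=(C^{1/2}\xi,(I_r-C)^{1/2}\eta)$, adding independent Gaussian coordinates in the kernels if necessary. ∎

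Define
$$f=C^{1/2}\xi+(I_r-C)^{1/2}\eta,\qquad\zeta=C^{1/2}\eta-(I_r-C)^{1/2}\xi.$$
This is an orthogonal change of variables. Hence $f$ and $\zeta$ are independent standard Gaussian vectors, and
$$\eta=(I_r-C)^{1/2}f+C^{1/2}\zeta,\qquad\xi=C^{1/2}f-(I_r-C)^{1/2}\zeta.\tag{8}$$
By Lemma 2 and (Ap), with probability $1-O(1/(nL))$,
$$\|F(g)-f\|\le1/\lambda,\qquad\big|S(g)-\|f\|\big|\le2/\lambda.\tag{9}$$

**Lemma 3.** *There is a variable $Y$ with the law (2) such that, w.h.p.,*
$$\begin{aligned}\tfrac12\|F(d_{\ell^\star})\|^2&\ge\log L-r\log\lambda,\\ \tfrac12\|MN(d_{\ell^\star})\|^2&\ge Y-3r\log\lambda,\\ \tfrac12\|P_Jd_{\ell^\star}\|^2&\ge\log L-Y-3r\log\lambda.\end{aligned}$$
*This remains true if the left sides are perturbed by $O_{\mathbb P}(1)$.*

*Proof.* Couple each dummy independently as above. W.h.p. all the approximations hold for all $L$ dummies.

The variables $\frac12\|f_\ell\|^2$ are i.i.d. Gamma$(r/2)$. By classical extreme value theory, their maximum is $\log L+(\frac r2-1)\log\log L+O_{\mathbb P}(1)$, and the gap between the two largest converges in law to a standard exponential. The two largest norms thus differ by more than $4/\lambda$ w.h.p. By (9), $\ell^\star$ is w.h.p. the index that maximizes $\|f_\ell\|$. The first inequality follows, since $|\frac r2-1|<r$ and $\log\log L=\log\lambda+O(1)$.

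From now on, evaluate all variables at that index. Then $U=f/\|f\|$ is uniform, and $\zeta$ is standard Gaussian and independent of $U$. Define $Y$ from them by (2). By (8), $\big|\|\eta\|-\sqrt{2Y}\big|\le\big|\|f\|-t\big|$, and $\|\eta\|+\sqrt{2Y}\le\|f\|+t+2\|\zeta\|$. So w.h.p.
$$\big|\tfrac12\|\eta\|^2-Y\big|\le(1+o_{\mathbb P}(1))\,\big|\tfrac12\|f\|^2-\log L\big|\le r\log\lambda.$$
Since $\|\xi\|^2+\|\eta\|^2\ge\|f\|^2$, we also have $\frac12\|\xi\|^2\ge\log L-Y-2r\log\lambda$ w.h.p.

Work in an eigenbasis of $I_r-C$, with eigenvalues $b_j$. By (8), $\eta_j^2\le2b_jf_j^2+2\zeta_j^2$. Hence
$$\|\eta\|^2-\|M(I_r-C)^{1/2}\eta\|^2=\sum_j\frac{\eta_j^2}{1+\lambda b_j}\le\frac{2\|f\|^2}\lambda+2\|\zeta\|^2=O_{\mathbb P}(1).$$
The vector $M(I_r-C)^{1/2}\eta$ has norm $O_{\mathbb P}(\sqrt\lambda)$ and lies within $\lambda^{-1/2}$ of $MN(d_{\ell^\star})$. Their squared norms therefore differ by $O_{\mathbb P}(1)$, which proves the second inequality.

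The same argument with $\xi$ and $C$ in place of $\eta$ and $I_r-C$ proves the third, because
$$\|P_Jx\|\ge\|(C+\lambda^{-1}I_r)^{-1/2}Jx\|\quad\text{for all }x.\tag{10}$$
∎

**Lemma 4.** *Let $(V,q)$ be either $(MN,q_n)$ or $(F,q_n/n)$. Suppose a scheme gives exposure above $q$ to at most $R$ dummies. Then for $0\le u\le3\log L$,*
$$\mathbb P\big(\tfrac12\|V(d_{\hat\ell})\|^2\ge u\big)\le c(1+R)\lambda^{r/2}e^{-u}+O(1/n).$$

*Proof.* Condition on the seed. Gram–Schmidt orthogonalization turns the measurements into pairwise orthogonal vectors $e_k\in H^L$ of length one or zero that carry the same information. The exposure of dummy $\ell$ is $\sum_k\|\Pi_\ell e_k\|^2$. Let $E_\ell$ be the event that this exceeds $q$ or that $\hat\ell=\ell$. Then $\sum_\ell\mathbb P(E_\ell)\le1+R$.

Fix $\ell$. Halt the scheme just before the first measurement that would raise the exposure of $\ell$ above $q$, and set all remaining $e_k$ to zero. The answers of the halted scheme determine $E_\ell$: they determine whether halting occurs, and otherwise they determine $\hat\ell$. Lemma 1 thus supplies a standard Gaussian vector $d'_\ell\in H$ that is independent of $E_\ell$.

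Take $\nu=\log(nL)=O(\lambda)$. In the first case, Lemma 1 with $h=N_j$ gives
$$\|N_j(d_\ell)-N_j(d'_\ell)\|_{L^\nu}\le7\nu^2\lambda^A\sqrt{q_n/n}=O(\lambda^{-2}).$$
In the second case, its first inequality and (Sm) give $\|F(d_\ell)-F(d'_\ell)\|_{L^\nu}=O(\lambda^{-3})$. In both cases, Markov's inequality shows for large $n$ that $\|V(d_\ell)-V(d'_\ell)\|\le\lambda^{-1/2}$, except with probability $e^{-\nu}=1/(nL)$. Therefore
$$\mathbb P\big(\hat\ell=\ell,\ \|V(d_\ell)\|\ge\sqrt{2u}\big)\le\mathbb P(E_\ell)\,\mathbb P\big(\|V(g)\|\ge\sqrt{2u}-\lambda^{-1/2}\big)+\frac1{nL}.$$
By Lemma 2, $\|V(g)\|$ is at most a $\chi_r$ variable plus $\lambda^{-1/2}$, except with probability $O(1/(nL))$. Apply (7) and sum over $\ell$. ∎

### Proof of Theorem 1

We first treat (G). For every measurable set $\mathcal B\subset H$,
$$\omega\le\mathbb P(d_{\ell^\star}\notin\mathcal B)+\mathbb P(d_{\hat\ell}\in\mathcal B).\tag{11}$$

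*Part 1.* We may assume $R\le L$. Take $u=\log(1+R)+r\log\lambda$ and $\mathcal B=\{\frac12\|MN\|^2\ge u\}$. The second term of (11) is $o(1)$ by Lemma 4. The first is at most $\mathbb P(Y\le u+3r\log\lambda)+o(1)$ by Lemma 3.

*Part 2.* At most $Qn/q_n\le L\lambda^{-2r}$ dummies have exposure above $q_n/n$. Take $u=\log L-r\log\lambda$ and $\mathcal B=\{\frac12\|F\|^2\ge u\}$. Both terms of (11) are $o(1)$, by Lemmas 3 and 4.

*Part 3.* Put $u=\log(L/R)+r\log\lambda$. Each $\|P_Jd_\ell\|^2$ is chi-square with at most $r$ degrees of freedom. By (7), the expected number of dummies with $\frac12\|P_Jd_\ell\|^2\ge u-1$ is at most $cR\lambda^{-r/2}$. So w.h.p. all of them are shortlisted. By Lemma 3, outside an event of probability $o(1)$, the winner has $\frac12\|P_Jd_{\ell^\star}\|^2\ge u$ whenever $Y\le\log R-4r\log\lambda$. A shortlisted winner is returned.

*The spherical winner.* Represent the dummies as $\bar g_\ell$, with $g_\ell$ Gaussian. The winning index is unchanged, by scale invariance. W.h.p., for every $\ell$,
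$$\|P_Jg_\ell\|\le\lambda,\qquad\bar g_\ell=(1+O(\lambda/\sqrt n))\,g_\ell.$$
Together with (Ap), this shows that passing from $g_\ell$ to $\bar g_\ell$ changes $F$ and $N$ by at most $2/\lambda$, and $\|P_J\cdot\|^2$ by $o(1)$. Lemma 3 and the proof of Part 3 therefore remain valid under (S).

*The dummy returned under (S).* Inequality (11) involves only marginal laws, so we may use a different coupling for its second term. We simulate a columnwise scheme for (S) using Gaussian columns.

Consider one Gaussian column $g$, and orthonormalize the directions $e_1,e_2,\dots$ requested for it. Dependent requests are answered by linearity. For $j\le q_n$, measure $z_j=\langle g,e_j\rangle$, draw a fresh $\chi^2_{m-j}$ variable, and answer
$$\alpha_j=\frac{\sigma_{j-1}z_j}{\sqrt{z_j^2+\chi^2_{m-j}}},\qquad\text{where }\sigma_0^2=m,\quad\sigma_j^2=\sigma_{j-1}^2-\alpha_j^2.$$
Let $k\le q_n$ be the number of directions answered in this way, and let $g^\perp$ be the component of $g$ orthogonal to them. Define
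$$d=\sum_{j\le k}\alpha_je_j+\sigma_k\,g^\perp/\|g^\perp\|.$$
If more than $q_n$ directions are requested, measure $g$ completely and answer from $d$.

Given the past, $z_j$ is standard normal. So $\alpha_j$ has a symmetric sign and $\alpha_j^2/\sigma_{j-1}^2\sim\operatorname{Beta}(\frac12,\frac{m-j}2)$. The direction of $g^\perp$ is conditionally uniform, independently across columns. These are exactly the conditional laws for spherical dummies (Koka et al., 2026, Lemmas 2 and 3). The simulated run therefore has the law of a run under (S). The simulation has the same width and touches the same dummies as the original scheme.

For each column, the pairs $(z_j,\chi^2_{m-j})$ are an initial segment of an independent sequence, along which $\sigma_j^2/m\sim\operatorname{Beta}(\frac{m-j}2,\frac j2)$. Standard tail bounds and a union bound show that w.h.p., for all columns and all $j\le k$,
$$|z_j|\le\lambda,\qquad\chi^2_{m-j},\ \sigma_j^2=m-j+O(\lambda\sqrt n),\qquad\|g^\perp\|^2=\|g\|^2-\sum_{j\le k}z_j^2=m-k+O(\lambda\sqrt n).$$
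Thus $\alpha_j/z_j$ and $b=\sigma_k/\|g^\perp\|$ are all $1+O(\lambda/\sqrt n)$, and
$$\|d-bg\|=\Big(\sum_{j\le k}(\alpha_j-bz_j)^2\Big)^{1/2}=O\big(\lambda^2\sqrt{q_n/n}\big)=O(\lambda^{-A-2}).$$
The point of the sphere closest to $bg$ is $\bar g$, so $\|d-\bar g\|\le2\|d-bg\|$. Conditions (Sm) and (Ap) now give $\|F(d)-F(g)\|\le2/\lambda$. Also $J(d-g)=J(d-bg)+(b-1)Jg=O(\lambda^{-2})$, so $\|N(d)-N(g)\|\le3/\lambda$.

Consequently, for $V=MN$ or $V=F$ and the thresholds $u$ used above, w.h.p. $\frac12\|V(d_{\hat\ell})\|^2\ge u$ implies $\frac12\|V(g_{\hat\ell})\|^2\ge u-c$. Lemma 4, applied to the simulation, bounds the second term of (11) by $o(1)$ in Parts 1 and 2. ∎

### Proof of Corollary 1

For $r=1$, formula (2) gives, in law,
$$Y=(1-\rho^2)\log L+\rho\sqrt{2(1-\rho^2)\log L}\;\zeta+\tfrac12\rho^2\zeta^2.\tag{12}$$
Part 2 follows from Theorem 1, because $\log\lambda=o(\sqrt\lambda)$.

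For Part 1, Algorithm 1 succeeds w.h.p. with $R=\min\{L,\lceil L^{1-\rho^2}e^{\lambda^{2/3}}\rceil\}$; it always succeeds if $R=L$. Conversely, suppose the overlap is bounded away from zero. Theorem 1(2) gives $Q\ge Ln^{-o(1)}$. Theorem 1(1), (1) and (12) give $q_n+Q\ge nL^{1-\rho^2}n^{-o(1)}$. Since $q_n\le L$, these two bounds imply the claim. ∎

### Proof of Corollary 2

For the logistic score, $C=1$ exactly and $Y=\zeta^2/2$. By Theorem 1(3), the success probability with $R=\lceil\lambda^5\rceil$ is at least $\mathbb P(\zeta^2/2\le\log\lambda)-o(1)$, which tends to one. Part 2 follows from (12), Theorem 1 and Proposition 1.

For polynomial screening, $Y/\log L$ converges in law to $1-U_1^2\sim\operatorname{Beta}(\frac{r-1}2,\frac12)$. Its distribution function is continuous and is less than one at every $\gamma<1$. Theorem 1 gives the stated limit, also at width $L^{\gamma+o(1)}$. By (1), a scheme with budget $nL^\gamma$ has such a width, which proves the last assertion. ∎

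### Proof of Theorem 2

Put $\delta=(\varepsilon/20)^2$. For a regular score, call $x$ *high* if $S(x)\ge(1-\delta)t$. By (9), for large $n$,
$$\mathbb P(g\text{ is high})\ge L^{-1+\delta}.\tag{13}$$
Let $c_-$ and $c_+$ be the smallest and largest eigenvalues of $C$. Call $x$ *typical* if
$$\|F(x)\|\ge(1-2\delta)t,\qquad\|P_Jx\|\ge(\sqrt{c_-}-4\sqrt\delta)\,t,\qquad\|MN(x)\|\ge(\sqrt{1-c_+}-4\sqrt\delta)\,t.$$
For large $n$, a high $g$ is typical if $\|\zeta\|\le2\sqrt\delta\,t$ and the approximations of Lemma 2 and (9) hold. This follows from (8) and (10), using $b/\sqrt{b+\lambda^{-1}}\ge\sqrt b-\lambda^{-1/2}$ for the eigenvalues $b$ of $C$ and of $I_r-C$. Since $f$ and $\zeta$ are independent and $(1-\delta)^2+4\delta>1+\delta$,
$$\mathbb P(g\text{ is high but not typical})\le L^{-1-\delta}+O(1/(nL)).\tag{14}$$

*Part 1.* Consider only those steps of the augmented run whose scores satisfy the hypothesis.

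First, w.h.p. some inactive dummy is high at every such step. To see this, prescribe for each earlier step either a particular dummy or "the best inactive real column". There are at most $(L+1)^K$ prescriptions. For each one, the resulting score depends only on the prescribed dummies and is independent of the others. By (13), the failure probability is at most
$$K(L+1)^K\exp\big(-(L-K)L^{-1+\delta}\big)=o(1).$$

Second, while dummy $\ell$ is inactive, the scores equal those of the run with $d_\ell$ deleted. That run is independent of $d_\ell$. By (14) and a union bound over steps and dummies, w.h.p. every inactive high dummy is typical.

Third, by the same independence, the expected number of pairs $(k,\ell)$ with $\ell$ inactive and $\|P_Jd_\ell\|\ge(\rho_0-4\sqrt\delta)t$ at step $k$ is at most
$$KL^{1-\rho_0^2+8\sqrt\delta+o(1)}=o(R).$$

These three facts show that w.h.p. the best inactive dummy is shortlisted at every step under consideration. The two runs agree by induction.

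*Part 2.* Until a dummy enters, the augmented run coincides with the run without dummies. So if $O\ne\varnothing$, then $O$ is the winner for one of $K$ deterministic scores. By (13) and (14), w.h.p. each of these winners is typical for its score. Let $\mathcal B$ be the union of the $K$ typical sets. Then $\mathbb P(O\in\mathcal B)\ge\mathbb P(O\ne\varnothing)-o(1)$.

It remains to show that the scheme's output lies in $\mathcal B$ with probability $o(1)$. Replacing an output $\varnothing$ by $d_1$ can only increase this probability, so Lemma 4 applies.

If $Q\le2L^{1-\varepsilon/2}$, use Lemma 4 with $V=F$ and $u=(1-4\delta)\log L$.

Otherwise, the bound on $Q$ forces $nL^{1-\rho_0^2-\varepsilon}\ge L^{1-\varepsilon/2}$. Since $L\ge n$, this gives $1-\rho_0^2\ge\varepsilon/2$ and $1+Q/n\le3L^{1-\rho_0^2-\varepsilon/2}$. Use Lemma 4 with $V=MN$ and $u=(1-\rho_0^2-8\sqrt\delta)\log L$.

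In both cases, the output lies in a given typical set with probability at most $L^{-\varepsilon/10+o(1)}+O(1/n)$. A union bound over the $K$ sets completes the proof. ∎

### Proof of Corollary 3

Condition on $X$. Lemmas 4 and 2, together with $\rho_0<1$, give $|\eta_{\hat\ell}|\le(\sqrt\gamma+o_{\mathbb P}(1))\,t$. Also $\max_\ell(\xi_\ell^2+\eta_\ell^2)\le(1+o_{\mathbb P}(1))\,t^2$. By (9), w.h.p.
$$S(d_{\hat\ell})\le\rho|\xi_{\hat\ell}|+\sqrt{1-\rho^2}\,|\eta_{\hat\ell}|+2/\lambda.$$
The function $x\mapsto\rho_0\sqrt{1-x^2}+\sqrt{1-\rho_0^2}\,x$ increases strictly to $1$ on $[0,\sqrt{1-\rho_0^2}]$ and equals $\tau$ at $x=\sqrt\gamma$. This proves the first claim.

Fix $\tau'\in(\tau,1)$. By (9), the null scores exceed $\tau't$ independently, each with probability $L^{-\tau'^2+o(1)}$. Chebyshev's inequality shows that w.h.p. $L^{1-\tau'^2+o(1)}$ of them do so. Letting $\tau'$ decrease to $\tau$ gives the stated count. Finally, by exchangeability, a given null column strictly outranks all $L$ dummies with probability at most $1/(L+1)$. ∎
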